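# CENSORING VERSUS SHIFT STRUCTURE: THE ARITHMETIC COST OF EXACT DISTRIBUTED RECURSIVE LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive censoring saves computation in distributed recursive least-squares (D-RLS) by skipping observations with small innovations. Tapped-delay-line regressors of length $p$ offer another saving: without censoring, a node of bounded degree needs only $O(p\log p)$ operations per slot. This paper asks whether the two savings can be combined. We count exact real arithmetic operations, assuming a fixed threshold, no forgetting, Gaussian noise, and bounded inputs with joint densities.

For an isolated node, we give an algorithm of amortized cost $O(p^{\omega-1+\varepsilon})$, where $\omega$ is the exponent of matrix multiplication. We prove that every implementation with $O(p^2)$ memory almost surely has average cost $\Omega(p^{\omega-1})$. With unrestricted memory, nearly linear cost is possible if and only if $\omega=2$.

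For a networked node that keeps censoring, we prove an average cost of $\Omega(p^2)$, for any memory, when the links are noisy or the node is a leaf attached to a node of high degree. With ideal links, this bound holds for the worst-case slot in every network. In these network settings, censoring raises the cost of a bounded-degree node from nearly linear to quadratic.

***Index Terms***— Distributed recursive least-squares (D-RLS), data-adaptive censoring, fast adaptive filters, algebraic complexity

## 1. INTRODUCTION

Networks that identify a channel or estimate a spectrum form their regressors by sliding a window along a scalar signal. Wang, Yu, Ling, Berberidis and Giannakis [1, 2] lower the cost of D-RLS by discarding each datum whose innovation falls below a threshold. Their algorithms spend order $p^2$ operations on every retained datum. Their analysis concerns general regressors, but their synthetic experiment uses a tapped delay line.

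For such regressors, uncensored RLS has long been known to run in $O(p)$ operations per sample [3, 4]. Censoring deletes rows of the Toeplitz data matrix at irregular times, and the fast recursions no longer apply. Is this a shortcoming of the known recursions, or does discarding data make the estimates harder to compute?

### 1.1. Related Works

Centralized censored RLS is developed in [5], and the uncensored D-RLS algorithm, including noisy links, in [6]. Fast RLS filters rest on low displacement rank [7]. They have been combined with block updating [8] and extended to other regular data structures [9]. Coordinate-descent filters [10] reach linear cost by solving the normal equations approximately. That irregular weights break the exact fast recursions is familiar. We know of no earlier exact subquadratic algorithm for this case, nor of a lower bound for it.

Our algorithm adapts the look-ahead technique for dynamic matrix inversion [11, 12]. The new observation is that a delay line supplies the necessary look-ahead by itself.

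For unstructured regressors, [13] proves a nearly quadratic lower bound on high-accuracy online least-squares under the online matrix-vector conjecture. That reduction inserts an arbitrary $p$-vector at each step, whereas a delay line receives one new sample. The lower bounds of [12] that allow preprocessing also rest on conjectures. Ours need no conjecture, but are confined to exact arithmetic.

Our proofs use four existing ideas:

- the transcendence-degree method of Motzkin and Belaga [14, Ch. 5], whose use for dynamic problems is discussed in [15];
- Strassen's extraction of bilinear algorithms from Taylor coefficients [16];
- the Borel-fixed degenerations of Landsberg and Michałek [17];
- Schönhage's asymptotic sum inequality [18].

### 1.2. Our Contributions and Paper Organization

The table summarizes the cost per slot for a fixed positive threshold, under Assumption 1 below.

| Node | Uncensored | Censored, upper bound | Censored, lower bound |
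|---|---|---|---|
| Isolated | $O(p\log p)$ | $O(p^{\omega-1+\varepsilon})$, amortized | $\Omega(p^{\omega-1})$ with $O(p^2)$ memory; $\Omega(p^{1+3(\omega-2)/(\omega+3)})$ with any memory |
| Networked, bounded degree | $O(p\log p)$ | $O(p^2)$ | $\Omega(p^2)$ in the cases of Theorem 3 |

The lower bounds on average cost hold almost surely, along the censoring pattern that the algorithm itself produces. Since $\omega<2.372$ [19], the isolated node runs in $O(p^{1.372})$ operations per slot. The bound $\omega\le 9/4$ reported in a recent preprint [20] would give $O(p^{5/4+\varepsilon})$.

Section 2 states the problem and develops the algorithms. Section 3 gives the theorems and their proofs. Section 4 discusses their scope.

**Notation.** Coordinates run from $0$ to $p-1$, with $p\ge8$. The $\mathbf e_a$ are unit vectors, and $\mathbf Z$ is the shift with $\mathbf Z\mathbf e_a=\mathbf e_{a+1}$ and $\mathbf Z\mathbf e_{p-1}=\mathbf 0$. $Q$ is the standard Gaussian tail function. The exponent $\omega\in[2,3]$ is the same over $\mathbb R$ and $\mathbb C$ [14, Ch. 15]. The tensor of multiplying an $a\times b$ by a $b\times c$ matrix is $\langle a,b,c\rangle$.

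## 2. ALGORITHM DEVELOPMENT

### 2.1. Problem Statement

In slot $t\ge0$, node $j$ reads an input sample $u_j(t)$, an observation $x_j(t)$, and the vectors its neighbors sent at the end of slot $t-1$. In slot $0$ it also reads the $p-1$ preceding input samples. Its regressor and innovation are

$$\mathbf h_j(t)=[u_j(t),\dots,u_j(t-p+1)]^T,\qquad \xi_j(t)=x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1).$$

The datum is retained, $c_j(t)=1$, if $|\xi_j(t)|>\tau\sigma_j$. Otherwise $c_j(t)=0$. We call the sequence $c_j$ the *pattern* of node $j$.

Take forgetting factor one, $\mathbf s_j(-1)=\mathbf 0$ and $\boldsymbol\Phi_j(-1)=\gamma^{-1}\mathbf I$ with $\gamma>0$. The recursions of [1] become

$$\boldsymbol\Phi_j(t)=\boldsymbol\Phi_j(t-1)+c_j(t)\mathbf h_j(t)\mathbf h_j^T(t),\tag{1}$$

$$\mathbf s_j(t)=\mathbf s_j(t-1)+\boldsymbol\Phi_j^{-1}(t)\Big[c_j(t)\mathbf h_j(t)\xi_j(t)-\frac\rho2\chi_j(t)\boldsymbol\delta_j(t-1)\Big].\tag{2}$$

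Here $\rho>0$ and $\boldsymbol\delta_j(t-1)=\sum_{j'\in\mathcal N_j}[\mathbf s_j(t-1)-\tilde{\mathbf s}_{j'}]$, where $\tilde{\mathbf s}_{j'}$ is the latest vector received from neighbor $j'$, initially zero.

The node transmits $\mathbf s_j(t)$ when $\chi_j(t)=1$. CD-RLS-1 has $\chi_j\equiv1$, CD-RLS-2 has $\chi_j=c_j$, and uncensored D-RLS has $c_j\equiv\chi_j\equiv1$. For an isolated node, both censored strategies reduce to centralized censored RLS.

An *implementation* of a node is a program that outputs all entries of $\mathbf s_j(t)$ by the end of each slot $t$, under the following rules.

- A step is either a sign test or one of $+,-,\times,\div$. Its operands are real registers, inputs of the current slot, or real constants.
- The next step may depend arbitrarily on $t$ and on the outcomes of all earlier tests.
- The program may depend on $p$, the network and all parameters.

Its *memory* $M$ is the largest number of real registers carried from one slot to the next. If $N(t)$ counts the arithmetic operations in the first $t$ slots, its *average cost* is $C=\liminf_{t\to\infty}N(t)/t$.

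We drop the node index when possible and write $\mathbf P=\boldsymbol\Phi^{-1}$.

### 2.2. D-RLS Revisited

The baseline is a routine application of displacement structure [7].

**Proposition 1.** *An uncensored node of degree $d$ can be implemented with $O(p\log p+dp)$ operations in every slot.*

*Proof.* For $a\ge1$ and $b\le p-2$, telescoping gives

$$\Phi_{a-1,b}(t)-\Phi_{a,b+1}(t)=u(t-a+1)u(t-b)-u(-a)u(-b-1).$$

Thus $\mathbf Z\boldsymbol\Phi-\boldsymbol\Phi\mathbf Z$ agrees with a matrix of rank at most two outside its first row and last column. So it equals $\mathbf X_1\mathbf X_2^T$ for $p\times4$ matrices $\mathbf X_1,\mathbf X_2$. These are obtained in $O(p)$ operations from $\mathbf h(t)$, $\mathbf h(0)$ and the first and last columns of $\boldsymbol\Phi$, which we maintain.

It follows that $\mathbf{PZ}-\mathbf{ZP}=(\mathbf{PX}_1)(\mathbf{PX}_2)^T$, and hence

$$\mathbf P-\mathbf{ZPZ}^T=\mathbf P\mathbf e_0\mathbf e_0^T+(\mathbf{PX}_1)(\mathbf{ZPX}_2)^T.$$

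Multiply by $\mathbf Z^k$ on the left and its transpose on the right, and sum over $k\ge0$. This expresses $\mathbf P$ as a sum of five products of triangular Toeplitz matrices. The FFT therefore applies $\mathbf P$ to a vector in $O(p\log p)$ operations.

Given this representation of $\mathbf P(t-1)$, the matrix inversion lemma applies $\mathbf P(t)$ at the same cost. Nine such products give the new representation, and one more gives (2). ∎

### 2.3. Censored RLS with Look-Ahead

Consider an isolated node. We allow any weight $w(t)\ge0$ in place of $c(t)$, chosen after seeing the innovation.

Let $I=\{r,\dots,r+k-1\}$ be a block of $k\le p$ slots. Its regressors are

$$\mathbf h(r+i)=\mathbf Z^{i+1}\mathbf h(r-1)+\sum_{a=0}^{i}u(r+i-a)\mathbf e_a,\qquad 0\le i<k.\tag{3}$$

Before the block starts, they are therefore known to lie in the column space of

$$\mathbf N_I=[\mathbf Z\mathbf h(r-1),\dots,\mathbf Z^k\mathbf h(r-1),\ \mathbf e_0,\dots,\mathbf e_{k-1}].$$

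Split $I$ into halves $I'$ and $I''$. The columns of $\mathbf N_{I'}$ are among those of $\mathbf N_I$.

Once $I'$ has ended, let $\mathbf H$ hold its regressors of positive weight, and let $\mathbf W$ be the diagonal matrix of those weights. Equation (3) gives $\mathbf H=\mathbf N_I\mathbf C_1$. Applying $\mathbf Z,\dots,\mathbf Z^{k/2}$ to the case $i=k/2-1$ of (3) gives $\mathbf N_{I''}=\mathbf N_I\mathbf C_2$. The entries of $\mathbf C_1$ and $\mathbf C_2$ are zeros, ones, or samples already read.

If $\mathbf U=\mathbf P(r-1)\mathbf N_I$ and $\mathbf Y=\mathbf U\mathbf C_1$, the matrix inversion lemma yields

$$\mathbf P(r+k/2-1)\mathbf N_{I''}=\mathbf U\mathbf C_2-\mathbf Y(\mathbf W^{-1}+\mathbf H^T\mathbf Y)^{-1}\mathbf Y^T\mathbf N_{I''}.\tag{4}$$

> **Algorithm 1** Look-Ahead Censored RLS
>
> Divide time into epochs of $K$ slots, where $K$ is the largest power of two not exceeding $p$.
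>
> **for** each epoch $I$: bring $\boldsymbol\Phi$ up to date, invert it, and call Run$(I,\boldsymbol\Phi^{-1}\mathbf N_I)$.
>
> Run$(I,\mathbf U)$:
>
> - **if** $I=\{t\}$: read $u(t)$ and $x(t)$, and set $\mathbf g=\mathbf U[1,u(t)]^T$. Compute $\xi(t)$ and $w(t)$. Output $\mathbf s(t)=\mathbf s(t-1)+w(t)\xi(t)\mathbf g/(1+w(t)\mathbf h^T(t)\mathbf g)$.
> - **else**: call Run on $I'$ with the corresponding columns of $\mathbf U$. Then compute (4) and call Run on $I''$ with the result.

## 3. THEORETICAL ANALYSIS

### 3.1. Main Results

**Theorem 1.** *Fix $\beta>\omega$. For all data and all nonnegative weights, Algorithm 1 outputs the exact weighted RLS estimate of an isolated node in every slot. Apart from choosing the weights, it uses $O(p^\beta)$ operations in any $p$ consecutive slots, and $O(p^2)$ memory.*

*Proof.* By (4), every call satisfies $\mathbf U=\mathbf P(r-1)\mathbf N_I$. At a leaf, $\mathbf g=\mathbf P(t-1)\mathbf h(t)$, so the output is the usual RLS update. It costs $O(p)$.

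In (4), each product splits into $O(p/k)$ products of $k\times k$ matrices. The inverted matrix is positive definite, so block elimination inverts it in $O(k^\beta)$ operations [21]. Since $\beta>2$, the recursion costs

$$O(Kp)+\sum_{k=2,4,\dots,K}\frac Kk\,O(pk^{\beta-1})=O(p^\beta)$$

per epoch. Starting an epoch also costs $O(p^\beta)$. The stored matrices occupy $O(p^2)+\sum_kO(pk)=O(p^2)$ registers. ∎

The lower bounds use the following model. They require only that an implementation be correct almost surely.

**Assumption 1.** *The observations are $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$. The noises $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$, with $\sigma_j>0$, are independent of each other and of the inputs. The inputs are uniformly bounded, and every finite collection of input samples has a joint density. The threshold $\tau>0$ is fixed. Links are either ideal or add independent nondegenerate Gaussian noise to every message.*

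The autoregressive inputs with uniform driving noise in [1] are of this kind. Put $q=2Q(\tau)$, the target fraction of retained data.

**Theorem 2.** *Under Assumption 1, there are $\kappa>0$ and $p_0$, depending only on $\tau$, with the following property. For $p\ge p_0$, every implementation of an isolated censoring node with memory $M\le\infty$ satisfies, almost surely,*

$$C\ge\kappa\,p^{\omega-1}\big(1+M/p^2\big)^{-\omega/3}\qquad\text{and}\qquad C\ge\kappa\,p^{1+3(\omega-2)/(\omega+3)}.\tag{5}$$

Together with Theorem 1, this shows that the optimal exponent with $O(p^2)$ memory is exactly $\omega-1$. With unrestricted memory, average cost $O(p^{1+\varepsilon})$ is attainable for every $\varepsilon>0$ if and only if $\omega=2$.

**Theorem 3.** *Under Assumption 1, let the network run CD-RLS-1 or CD-RLS-2. Consider any implementation, with any memory, of a node $j$ that has a neighbor $j'$. Almost surely on the event that $j$ censors infinitely many data,*

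$$C\ge q^2p^2/4\tag{6}$$

*in each of the following cases:*

*(a) the links are noisy;*

*(b) the links are ideal, $j'$ is the only neighbor of $j$, and $j'$ has at least $2p/q$ other neighbors.*

*Moreover:*

*(c) with ideal links, in any network, there is a slot in which node $j$ performs at least $p(p+1)/2$ operations with positive probability.*

Direct evaluation of (1) and (2) costs $O(p^2+dp)$. For a node of bounded degree, Theorem 3 therefore shows that the order of the operation counts in [1, 2] is optimal in these cases, and exceeds the uncensored cost by a factor of order at least $p/\log p$.

### 3.2. Censoring Patterns and Generic Data

**Lemma 1.** *Almost surely, the pattern of each node has lower density at least $q$. If it has infinitely many zeros, it is almost surely not eventually periodic. For an isolated node, it has infinitely many zeros almost surely.*

*Proof.* Condition on all inputs, all link noises, and the measurement noises before slot $t$. The innovations are then independent Gaussians with means $\mu_j(t)=\mathbf h_j^T(t)(\mathbf s_0-\mathbf s_j(t-1))$. So the $c_j(t)$ are conditionally independent, and each equals one with probability in $[q,1)$.

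The martingale law of large numbers gives the density claim. A prescribed sequence with infinitely many zeros occurs with probability at most $\prod(1-q)=0$, and there are only countably many eventually periodic sequences.

For an isolated node, the recursion for the least-squares residual gives

$$\sum_{r\le t}\frac{c(r)\xi(r)^2}{1+\mathbf h^T(r)\mathbf P(r-1)\mathbf h(r)}\le\frac{\|\mathbf s_0\|^2}{\gamma}+\sum_{r\le t}\epsilon(r)^2=O(t)\quad\text{a.s.}$$

The denominators are bounded because $\mathbf P\preceq\gamma\mathbf I$, and censored innovations are bounded. Hence $\sum_{r\le t}\mu(r)^2=O(t)$, so $\liminf|\mu(t)|<\infty$. The conditional censoring probabilities thus have infinite sum, and the conditional Borel–Cantelli lemma applies. ∎

Fix a pattern $c$. For a finitely supported signal $v$ with regressors $\mathbf h_v(t)$, define

$$\mathbf G(v)=\sum_tc(t)\mathbf h_v(t)\mathbf h_v^T(t),\qquad \mathbf G(v,v')=\sum_tc(t)\big[\mathbf h_v(t)\mathbf h_{v'}^T(t)+\mathbf h_{v'}(t)\mathbf h_v^T(t)\big].$$

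The differential of $\mathbf G$ at $v$ is $v'\mapsto\mathbf G(v,v')$. The next lemma shows that censoring leaves no algebraic structure in $\boldsymbol\Phi$ beyond symmetry.

**Lemma 2.** *Suppose $c$ is not eventually periodic. There are $t_*$ and a signal $u_*$ supported in $[0,t_*]$ such that $\mathbf G(u_*,v)$ ranges over all symmetric matrices as $v$ ranges over signals supported in $[0,t_*]$.*

*Consequently, for $t\ge t_*+p$, the $p(p+1)/2$ upper-triangular entries of $\boldsymbol\Phi(t)$ are algebraically independent polynomials in the input samples.*

*Proof.* For every $r_0$, the vectors $(c(r),\dots,c(r+p-1))$ with $r\ge r_0$ span $\mathbb R^p$. Otherwise $c$ would eventually obey a linear recurrence, and a binary sequence that does so is eventually periodic.

Let $u$ be supported in $[0,t']$. Suppose the image $\mathcal L$ of $\mathbf G(u,\cdot)$ on signals supported there is a proper subspace. Take unit impulses $v$ at time $r\ge t'+p$ and $v'$ at time $r+\Delta$, where $0\le\Delta<p$. Then

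$$\mathbf G(v,v')=\sum_{a=\Delta}^{p-1}c(r+a)\big(\mathbf e_a\mathbf e_{a-\Delta}^T+\mathbf e_{a-\Delta}\mathbf e_a^T\big).$$

As $r$ and $\Delta$ vary, these matrices span all symmetric matrices. Choose one outside $\mathcal L$.

No regressor meets both $[0,t']$ and $[r,\infty)$. So the image of $\mathbf G(u+v,\cdot)$ on signals supported in $[0,r+\Delta]$ contains both $\mathcal L$ and $\mathbf G(v,v')$. Starting from $u=0$, at most $p(p+1)/2$ repetitions give $u_*$.

The last claim follows because the Jacobian of $\boldsymbol\Phi(t)$ has full rank at $u_*$. ∎

Let $\mathbb K$ be the field generated by the parameters and the constants of the program. It is countable, since there are countably many finite histories of tests. Call the input samples, observations and link noises the *data*.

Every finite collection of data has a density. Hence the data are almost surely algebraically independent over $\mathbb K$. We fix such a realization, together with its patterns. Every computed number is then a rational function of the data over $\mathbb K$, and every identity between such numbers is an identity of rational functions.

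### 3.3. Lower Bound for an Isolated Node

The difficulty is that the node may have precomputed anything from its past, while a delay line feeds it too slowly to supply two fresh matrices in $O(p)$ slots. We place both matrices in $\mathbf P$ and compare several continuations of the same past. The stored registers are common to all continuations, and cannot supply enough of the resulting products.

A linear map $T$ into a space of complex bilinear forms has *rank* at most $R$ if its image lies in the span of $R$ rank-one forms. It has *border rank* at most $R$ if it is a limit of such maps. We use two published theorems.

- **Borel's fixed point theorem** [22, Thm. 10.4]. A connected solvable algebraic group acting on a nonempty complex projective variety has a fixed point.
- **Schönhage's inequality** [18], [14, Ch. 15 and 20]. If a direct sum of $s$ copies of $\langle a,b,c\rangle$ has border rank at most $R$, where $R>s$, then $s(abc)^{\omega/3}\le R$.

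Say that $T$ has *property $(M',R)$* if its restriction to some subspace of codimension $M'$ has border rank at most $R$. Border rank at most $R$ is a Zariski closed condition, so the pairs consisting of a map and such a subspace form a closed algebraic set. Since the Grassmannian is compact, the property passes to limits of $T$. It is also invariant under scaling.

**Lemma 3.** *For $\boldsymbol\Xi=(\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_m)\in(\mathbb C^{n\times n})^m$, let $T(\boldsymbol\Xi)$ be the bilinear form $\sum_i\operatorname{tr}(\boldsymbol\Xi_i^T\mathbf A_i\mathbf B_i)$ in the $n\times k$ matrices $\mathbf A_i$ and the $k\times n$ matrices $\mathbf B_i$. If $T$ has property $(M',R)$ with $M'<mn^2/8$ and $R>m$, then*

$$R\ge\frac m2\Big(\frac{n^2k}{4}\Big)^{\omega/3}.$$

*Proof.* Let tuples of invertible upper triangular matrices act by $\boldsymbol\Xi_i\mapsto\mathbf L_i\boldsymbol\Xi_i\mathbf R_i^T$. This amounts to the substitutions $\mathbf A_i\mapsto\mathbf L_i^T\mathbf A_i$ and $\mathbf B_i\mapsto\mathbf B_i\mathbf R_i$, which preserve border rank. The subspaces witnessing the property thus form a nonempty invariant projective variety. By Borel's theorem, one of them, $\mathcal K$, is fixed.

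Diagonal matrices act on the $mn^2$ matrix units by distinct characters, so $\mathcal K$ is spanned by matrix units. Triangular invariance shows that if $\mathcal K$ contains a unit of block $i$, it contains all units of that block weakly above it and weakly to its left.

Put $n'=\lceil n/2\rceil$. A block that lacks the unit in its $n'$th row and column lacks at least $(n-n'+1)^2\ge n^2/4$ units. At most $4M'/n^2<m/2$ blocks can do so. Every other block contains its full $n'\times n'$ corner.

Restricting to those corners gives a direct sum of at least $m/2$ copies of $\langle n',k,n'\rangle$. Schönhage's inequality finishes the proof. ∎

Put $\ell=\lfloor p/4\rfloor$.

**Lemma 4.** *Let the pattern of an isolated node be not eventually periodic, with $t_*$ as in Lemma 2. Let $t_1\ge t_*+p$, $t_2\ge t_1+2p$ and $32\le n\le\ell$. Suppose there are $n$-element sets $\mathcal I_2\subset[\ell,2\ell)$ and $\mathcal I_3\subset[2\ell,3\ell)$ such that $c=1$ on $t_1+\mathcal I_2$ and on $t_2+\mathcal I_3$.*

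*Then the number $S$ of operations in the window of slots $[t_1,t_2+3\ell)$ satisfies*

$$S\ge\frac1{64}\Big(\frac{n^3}{m}\Big)^{\omega/3},\qquad m=\Big\lfloor\frac{8M'}{n^2}\Big\rfloor+1,\quad M'=\min\{M,\,2S+2n^2\}.\tag{7}$$

*Proof.* If $m>n$, then $M'\ge n^3/8$. This gives $S\ge n^3/16-n^2\ge n^3/32$, and (7) holds. So assume $m\le n$.

Put $\mathcal I_1=[0,n)$ and $\mathcal I_4=[3\ell,3\ell+n)$, as sets of integers. Define the $n\times n$ matrix $\mathbf F$ by

$$F_{ab}=s_a(t_2+b)-s_a(t_2+b-1),\qquad a\in\mathcal I_4,\ b\in\mathcal I_3.$$

It involves at most $2n^2$ outputs. At most $M'$ registers carried into the window are used as operands or as these outputs.

The operations executed up to the end of the window form a straight-line program. With $c$ frozen, it computes the rational functions

$$\mathbf s(t)=\boldsymbol\Phi^{-1}(t)\sum_{r\le t}c(r)\mathbf h(r)x(r).\tag{8}$$

These identities hold wherever no divisor vanishes, including at data that would have produced a different pattern.

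*Step 1: two matrices in the past.* For $n\times n$ matrices $\mathbf A$ and $\mathbf B$, let $\hat{\mathbf A}$ be the symmetric $p\times p$ matrix with $\mathbf A$ in block $(\mathcal I_4,\mathcal I_2)$, its transpose in the mirrored block, and zeros elsewhere. Define $\hat{\mathbf B}$ likewise, with $\mathbf B$ in block $(\mathcal I_1,\mathcal I_3)$.

By Lemma 2 and the implicit function theorem, there is an analytic family $z(\mathbf A,\mathbf B)$ of data before slot $t_1$, defined near $(\mathbf 0,\mathbf 0)$, as follows. Its observations are zero, its input is supported in $[0,t_*]$, and

$$\boldsymbol\Phi^{-1}(t_1-1)=\mathbf P:=(\gamma^{-1}\mathbf I+\mathbf G(u_*))^{-1}+\hat{\mathbf A}+\hat{\mathbf B}.$$

*Step 2: a short program gives low rank.* For an analytic function $g(\mathbf A,\mathbf B)$, let $Dg$ be the bilinear form $\partial_{\mathbf A}\partial_{\mathbf B}g$ at the origin. The product rule reads

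$$D(gg')=g(0)Dg'+g'(0)Dg+\partial_{\mathbf A}g\otimes\partial_{\mathbf B}g'+\partial_{\mathbf A}g'\otimes\partial_{\mathbf B}g.$$

Applying it to $g=(g/g')g'$ handles quotients. So $D$ of the result of any operation is a linear combination of $D$ of its operands and two rank-one forms.

Run the program on the past $z(\mathbf A,\mathbf B)+\theta$, followed by any one of $2m$ sets of window data $y_1^\pm,\dots,y_m^\pm$. For a dense set of choices of $\theta$ and the $y_i^\pm$, no divisor vanishes at the origin.

Constants and window data have $D=0$. The carried registers depend only on the past. Their forms span a space $\Gamma$ of dimension at most $M'$, which is *the same for all continuations*. Hence the linear map

$$T(\boldsymbol\Xi)=\sum_{i=1}^mD\operatorname{tr}\Big(\boldsymbol\Xi_i^T\big[\mathbf F(y_i^-)-\mathbf F(y_i^+)\big]\Big)$$

has image in $\Gamma+\Lambda$, where $\Lambda$ is spanned by at most $4mS$ rank-one forms. The subspace $T^{-1}(\Lambda)$ has codimension at most $M'$. Therefore $T$ has property $(M',4mS)$.

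The functions (8) are analytic at all real data, because $\boldsymbol\Phi\succ\mathbf 0$. By continuity, the property also holds at $\theta=0$, for every choice of the $y_i^\pm$.

*Step 3: choosing the continuations.* Let $E_1,\dots,E_m$ be disjoint subsets of $\{1,\dots,n\}$, each of size $k=\lfloor n/m\rfloor$. Let $\iota_1$ and $\iota_2$ be unit impulses at $t_1$ and $t_2$. Define

$$v_i(t_1+\Delta)=\sum_{f\in E_i}f^{\Delta}\quad(1\le\Delta<p),\qquad v_i=0\ \text{elsewhere}.$$

For small $\eta>0$, let $y_i^\pm$ have input $\eta(\iota_1\pm v_i)+\eta^2\iota_2$. Its observations are $0$ before $t_2$ and $\eta^{-2}$ from $t_2$ on.

The past input leaves the delay line before $t_1$, and the burst $\iota_1\pm v_i$ leaves it before $t_2$. So, for $0\le b<3\ell$,

$$\boldsymbol\Phi(t_2+b)=\mathbf P^{-1}+\eta^2\mathbf G(\iota_1\pm v_i)+\eta^4\sum_{a\le b}c(t_2+a)\mathbf e_a\mathbf e_a^T,$$

and the sum in (8) equals $\sum_{a\le b}c(t_2+a)\mathbf e_a$. Since $c=1$ on $t_2+\mathcal I_3$,

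$$\mathbf F(y_i^\pm)=\big[\mathbf P-\eta^2\mathbf P\,\mathbf G(\iota_1\pm v_i)\,\mathbf P\big]_{\mathcal I_4\mathcal I_3}+O(\eta^4).$$

The remainder is $\eta^4$ times an analytic function of $(\mathbf A,\mathbf B,\eta)$.

Write $\mathbf G_i=\mathbf G(\iota_1,v_i)$, so that $\mathbf G(\iota_1+v_i)-\mathbf G(\iota_1-v_i)=2\mathbf G_i$. Then

$$\lim_{\eta\to0}\frac{D[\mathbf F(y_i^-)-\mathbf F(y_i^+)]}{2\eta^2}=\big[\hat{\mathbf A}\mathbf G_i\hat{\mathbf B}+\hat{\mathbf B}\mathbf G_i\hat{\mathbf A}\big]_{\mathcal I_4\mathcal I_3}=\mathbf A\,[\mathbf G_i]_{\mathcal I_2\mathcal I_1}\mathbf B.\tag{9}$$

For $a\in\mathcal I_2$ and $b\in\mathcal I_1$, we have $0<a-b<p$, and

$$[\mathbf G_i]_{ab}=c(t_1+a)v_i(t_1+a-b)+c(t_1+b)v_i(t_1+b-a)=\sum_{f\in E_i}f^af^{-b}.$$

Let $\mathbf V=(f^a)_{a\in\mathcal I_2,\,1\le f\le n}$ and $\mathbf V'=(f^{-b})_{1\le f\le n,\,b\in\mathcal I_1}$. Both are invertible, because a nonzero real polynomial with at most $n$ terms has fewer than $n$ positive roots.

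Change variables to $\mathbf{AV}$ and $\mathbf V'\mathbf B$. Then (9) becomes $\mathbf A_i\mathbf B_i$, where $\mathbf A_i$ consists of the columns of $\mathbf{AV}$ indexed by $E_i$, and $\mathbf B_i$ of the corresponding rows of $\mathbf V'\mathbf B$.

*Step 4: conclusion.* The limit of $T/(2\eta^2)$ is thus the map of Lemma 3, and it has property $(M',4mS)$. This map is injective and $M'<mn^2/8$, so $S\ge1$. Lemma 3, with $k\ge n/(2m)$, gives

$$4mS\ge\frac m2\Big(\frac{n^3}{8m}\Big)^{\omega/3}.$$

Since $\omega\le3$, this implies (7). ∎

*Proof of Theorem 2.* Set $n=\lfloor q\ell/2\rfloor$, and choose $p_0$ so that $n\ge32$. By Lemma 1, the pattern is not eventually periodic and has lower density at least $q$.

Divide time into cells of $\ell$ slots. Call a cell *busy* if it contains at least $n$ retained slots. Busy cells have lower density at least $q/2$ among all cells.

Select every twentieth busy cell. The selected cells start at least $20\ell\ge3p$ slots apart. Group them in consecutive pairs. A pair starting at slots $r_1<r_2$ satisfies Lemma 4 with $t_1=r_1-\ell$ and $t_2=r_2-2\ell$, once $t_1\ge t_*+p$. The resulting windows are disjoint, and at least $qt/(20p)-o(t)$ of them end by slot $t$.

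For each window, $m\le1+8M/n^2$. Summing (7) over the windows gives the first bound in (5).

We also have $m\le33\max\{1,S/n^2\}$. If $S\le n^2$, then (7) gives $S\ge n^\omega/2112$. Otherwise it gives $S^{1+\omega/3}\ge n^{5\omega/3}/2112$. In both cases,

$$S\ge n^{5\omega/(\omega+3)}/2112.$$

Summing over the windows gives the second bound, because $5\omega/(\omega+3)-1=1+3(\omega-2)/(\omega+3)$. ∎

### 3.4. Lower Bound for a Networked Node

Call slot $t$ *fresh* for node $j$ if $\chi_j(t)=1$ and the following holds. Some vector $\mathbf y$ received in that slot has algebraically independent entries over a field $\mathbb F\supset\mathbb K$ that contains all other numbers the node has read through slot $t$.

**Lemma 5.** *If the pattern of node $j$ is not eventually periodic, every fresh slot $t\ge t_*+p$ takes at least $p(p+1)/2$ operations.*

*Proof.* By (2), $\mathbf s_j(t)=\mathbf a+(\rho/2)\mathbf P_j(t)\mathbf y$, where $\mathbf a$ and $\mathbf P_j(t)$ have entries in $\mathbb F$. All carried registers also lie in $\mathbb F$.

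Ignore the operations whose operands both lie in $\mathbb F$. Each remaining operation has at most one operand in $\mathbb F$. Let $\mathbb F_0$ be the field these operands generate over $\mathbb K$. By induction, every computed number lies in $\mathbb F$ or in $\mathbb F_0(\mathbf y)$.

The outputs are not in $\mathbb F$, since $\mathbf P_j(t)$ has no zero row. They therefore lie in $\mathbb F_0(\mathbf y)$. Differentiating in $\mathbf y$ shows that the entries of $\mathbf P_j(t)$ lie in $\mathbb F_0(\mathbf y)\cap\mathbb F=\mathbb F_0$. So do the entries of $\boldsymbol\Phi_j(t)$.

By Lemma 2, $\mathbb F_0$ has transcendence degree at least $p(p+1)/2$ over $\mathbb K$. It needs at least that many generators. ∎

*Proof of Theorem 3.* In (a) and (b), Lemma 1 lets us assume that the pattern of $j$ is not eventually periodic. Let $\mathbf y$ be the message from $j'$ read in slot $t$.

(a) Suppose $\chi_{j'}(t-1)=\chi_j(t)=1$. Let $\mathbb F$ be generated over $\mathbb K$ by all data except the link noise on $\mathbf y$. This field shows that the slot is fresh. The event has conditional probability at least $q^2$, given the history before slot $t-1$.

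(b) Let $t\ge p+1$. Suppose $\chi_{j'}(t-1)=\chi_j(t)=1$, and that $p$ neighbors $i_0,\dots,i_{p-1}$ of $j'$, all different from $j$, retain their data in slot $t-2$. Let $\mathbb F$ be generated by all data except the observations $x_{i_a}(t-2)$.

Everything else that $j$ has read lies in $\mathbb F$, because $\mathbf y=\mathbf s_{j'}(t-1)$ is the first message through which these observations reach it. Up to a vector over $\mathbb F$,

$$\mathbf y=\frac\rho2\mathbf P_{j'}(t-1)\sum_{a=0}^{p-1}\mathbf g_a\,x_{i_a}(t-2),\qquad \mathbf g_a=\mathbf P_{i_a}(t-2)\mathbf h_{i_a}(t-2).$$

With the patterns frozen, $\det[\mathbf g_0,\dots,\mathbf g_{p-1}]$ is a rational function of the inputs. It is nonzero when each $u_{i_a}$ is a single impulse at time $t-2-a$, since $\mathbf g_a$ is then a positive multiple of $\mathbf e_a$. Hence it is nonzero at the algebraically independent data, and the slot is fresh.

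The number of other neighbors of $j'$ that retain their data in slot $t-2$ conditionally dominates a binomial variable of mean at least $2p$. By Chebyshev's inequality, it is at least $p$ with probability at least $1/2$. The whole event therefore has conditional probability at least $q^2/2$, given the history before slot $t-2$.

In both (a) and (b), apply the martingale law of large numbers along each residue class of $t$ modulo three. Fresh slots almost surely have lower density at least $q^2/2$, and Lemma 5 gives (6).

(c) Every finite joint pattern has positive probability, by the proof of Lemma 1. Give node $j$ a prefix of a sequence that is not eventually periodic, ending with $c_j(t)=1$ at some $t\ge t_*+p$. The conclusion of Lemma 2 at time $t$ depends only on this prefix. Let $j'$ censor slots $t-p,\dots,t-2$ and retain slot $t-1$.

The entries of $\mathbf h=\mathbf h_{j'}(t-1)$ occur in no earlier retained regressor. Let $\mathbb F$ be generated by all data except these entries and $x_{j'}(t-1)$. It contains every other number that $j$ has read.

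Write $\mathbf P'=\mathbf P_{j'}(t-2)$ and $\boldsymbol\delta'=\boldsymbol\delta_{j'}(t-2)$, both over $\mathbb F$. The matrix inversion lemma gives

$$\mathbf y=\mathbf s_{j'}(t-2)-\frac\rho2\mathbf P'\boldsymbol\delta'+\alpha\,\mathbf P'\mathbf h,\qquad \alpha=\frac{\xi_{j'}(t-1)+(\rho/2)\mathbf h^T\mathbf P'\boldsymbol\delta'}{1+\mathbf h^T\mathbf P'\mathbf h}.$$

The scalar $\alpha$ is a nonconstant affine function of $x_{j'}(t-1)$ over $\mathbb F(\mathbf h)$. So the entries of $\alpha\mathbf h$, and hence of $\mathbf y$, are algebraically independent over $\mathbb F$. The slot is fresh, and Lemma 5 applies. ∎

## 4. SCOPE OF THE RESULTS

The results are operation counts, and we report no numerical experiments. Algorithm 1 is already subquadratic with Strassen's multiplication [21], at $O(p^{1.81})$ per slot. We do not study its numerical stability or its speed at moderate $p$. Because its weights are arbitrary, it also covers exponential forgetting, online variance estimates, and set-membership or robust reweighting at an isolated node.

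The lower bounds hold for every fixed $\tau>0$, however small. They concern exact computation of the whole estimate in every slot. They do not cover approximate filters, thresholds that grow with $p$, or the communication that censoring saves.

Two quantities remain undetermined. The first is the exact exponent of an isolated node with much more than $p^2$ memory, which lies between $1+3(\omega-2)/(\omega+3)$ and $\omega-1$. The second is the average cost in a small network with ideal links, for which Theorem 3 settles only the worst-case slot.

## 5. REFERENCES

[1] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Distributed recursive least-squares with data-adaptive censoring," ICASSP, 2017.

[2] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Decentralized RLS with data-adaptive censoring for regressions over large-scale networks," arXiv:1612.08263.

[3] L. Ljung, M. Morf, and D. Falconer, "Fast calculation of gain matrices for recursive estimation schemes," International Journal of Control, vol. 27, 1978.

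[4] J. M. Cioffi and T. Kailath, "Fast, recursive-least-squares transversal filters for adaptive filtering," IEEE Transactions on Acoustics, Speech, and Signal Processing, vol. 32, 1984.

[5] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," IEEE Transactions on Signal Processing, vol. 64, 2016.

[6] G. Mateos and G. B. Giannakis, "Distributed recursive least-squares: Stability and performance analysis," IEEE Transactions on Signal Processing, vol. 60, 2012.

[7] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," Journal of Mathematical Analysis and Applications, vol. 68, 1979.

[8] D. T. M. Slock and K. Maouche, "The fast subsampled-updating recursive least-squares (FSU RLS) algorithm for adaptive filtering based on displacement structure and the FFT," Signal Processing, vol. 40, 1994.

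[9] R. Merched and A. H. Sayed, "Extended fast fixed-order RLS adaptive filters," IEEE Transactions on Signal Processing, vol. 49, 2001.

[10] Y. V. Zakharov, G. P. White, and J. Liu, "Low-complexity RLS algorithms using dichotomous coordinate descent iterations," IEEE Transactions on Signal Processing, vol. 56, 2008.

[11] P. Sankowski and M. Mucha, "Fast dynamic transitive closure with lookahead," Algorithmica, vol. 56, 2010.

[12] J. van den Brand, D. Nanongkai, and T. Saranurak, "Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds," FOCS, 2019.

[13] S. Jiang, B. Peng, and O. Weinstein, "The complexity of dynamic least-squares regression," FOCS, 2023.

[14] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[15] G. S. Frandsen, J. P. Hansen, and P. B. Miltersen, "Lower bounds for dynamic algebraic problems," Information and Computation, vol. 171, 2001.

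[16] V. Strassen, "Vermeidung von Divisionen," Journal für die reine und angewandte Mathematik, vol. 264, 1973.

[17] J. M. Landsberg and M. Michałek, "A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication," arXiv:1608.07486.

[18] A. Schönhage, "Partial and total matrix multiplication," SIAM Journal on Computing, vol. 10, 1981.

[19] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," SODA, 2025.

[20] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math, Oct. 2026.

[21] V. Strassen, "Gaussian elimination is not optimal," Numerische Mathematik, vol. 13, 1969.

[22] A. Borel, *Linear Algebraic Groups*, Second Edition, Springer, 1991.
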